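# Stable Free-Knot Prediction: Segment Budgets for Piecewise Linear Networks and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a map from $L^2[0,1]$ to piecewise linear functions with $n$ segments that is almost optimal in accuracy and almost nonexpansive. For $n\ge Ck$, its Lipschitz constant and its error relative to the best $k$-segment fit are both $1+O(\frac kn\log\frac nk)$. Both bounds are optimal up to the logarithm, and they need no assumption on the signal. We also determine the exact cost of predicting segments continuously from the input, as a Parametric Piecewise Linear Network (PPLN) node does: the squared error grows by the factor $n/(n-k+1)$ in the worst case. Finally, no Lipschitz predictor with fewer than $2k-1$ segments reproduces all $k$-segment signals. All three results hold for polynomial segments of any fixed degree.

## 1 Introduction

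Free-knot approximations describe a signal by a few simple segments whose endpoints adapt to the signal. They suit data with abrupt changes, such as the intensity of a pixel crossed by a moving edge. Classically, the endpoints are found by solving an optimization problem for each signal (Bellman, 1961).

PPLNs (Song et al., 2024) instead predict the slopes, intercepts and endpoints from the input. Song et al. give a local convergence theorem for fitting one signal. They list as a limitation the absence of a theoretical rule for choosing the number of segments $n$.

Prediction adds a constraint that is invisible when one signal is fitted. A network is a continuous map, and a robust network should not amplify perturbations. The best $k$-segment fit has neither property. When two features compete for one endpoint, an arbitrarily small perturbation can send that endpoint across the domain. We ask how many additional segments it takes to remove this instability.

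This paper shows that a constant factor suffices. For every $\varepsilon\in(0,\frac12)$, a budget of $O(k\varepsilon^{-1}\log\varepsilon^{-1})$ segments gives a $(1+\varepsilon)$-Lipschitz predictor whose error is within $1+\varepsilon$ of the best $k$-segment fit. The budget does not depend on jump heights, endpoint spacing or temporal resolution. For $k\ge2$, either guarantee requires $\Omega(k/\varepsilon)$ segments of a continuous predictor that reproduces $k$-segment signals.

Our results are the following:

- We construct an almost nonexpansive, almost optimal free-knot predictor (Theorem 3.1).
- We find the exact worst-case accuracy of continuous predictors for every $n\ge k$ (Theorem 4.1).
- We prove that Lipschitz reproduction of $k$-segment signals requires $n\ge2k-1$ and a Lipschitz constant of at least $\sqrt{n/(n-k+1)}$ (Theorem 4.2).

## 2 Related work

**Free-knot approximation.** Approximation rates are surveyed by DeVore (1998), and fast fitting algorithms are given by Acharya et al. (2016). These results concern the quality of each fit and do not control its dependence on the signal.

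**Continuous selections.** The closest work is that of Livshits. He showed that best uniform approximation by $n$-link piecewise linear functions has a continuous selection only for $n\le2$. He also studied continuous almost-best selections for splines in $C[0,1]$ and $L^p[0,1]$ (Livshits, 2003; 2005a; 2005b). The qualitative content of Theorem 4.1 for $n=k$ belongs to this line of work, and our contribution there is the exact constant for every budget. Kainen et al. (1999) prove discontinuity results for neural networks. Al'brecht (1995) bounds Lipschitz constants of almost-best approximation from linear subspaces.

**Stable nonlinear approximation.** DeVore et al. (1989) require encoders and decoders to be continuous, and Cohen et al. (2022) require them to be Lipschitz. In Hilbert space, the latter authors match the entropy numbers of any compact class by using Lipschitz extension. That guarantee is a worst-case bound over the class, and the outputs need not have few segments. We know of no earlier near-best free-knot approximation with $O(k)$ segments and a Lipschitz constant independent of $k$ and of the resolution.

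**Thresholding and convex estimators.** Wavelet soft thresholding (Donoho & Johnstone, 1994) and trend filtering (Tibshirani, 2014) are nonexpansive at a fixed tuning parameter. A nonexpansive map has a convex set of fixed points, so it cannot reproduce all steps with a bounded number of segments.

**Borrowed ideas.** We use the basis of Alpert (1993) and a scale equation in the spirit of Huber (1964). Following a singularity across scales goes back to Mallat & Hwang (1992), and replacing its wavelet coefficients by one object to Dragotti & Vetterli (2003). Averaging over random partitions to obtain a Lipschitz map is familiar from Lee & Naor (2005).

## 3 Method

### 3.1 Overview

Let $H=L^2[0,1]$, with functions extended by zero to $\mathbb R$. Fix $r\ge1$. Throughout, *polynomial* means a polynomial of degree less than $r$, so PPLNs correspond to $r=2$. Constants $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $r$.

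Let $\Sigma_n\subset H$ consist of the piecewise polynomials with at most $n$ segments, with discontinuities allowed. Put
$$\sigma_k(f)=\min_{g\in\Sigma_k}\|f-g\|.$$
The minimum is attained because the least-squares error is continuous on the compact set of ordered endpoints.

**Theorem 3.1.** *There is a constant $C$ with the following property. For all $k\ge1$ and $n\ge Ck$, there is a map $P:H\to\Sigma_n$ such that, with $\varepsilon=C\frac kn\log\frac nk$,*
$$\|f-Pf\|\le(1+\varepsilon)\,\sigma_k(f),\qquad \|Pf-Pf'\|\le(1+\varepsilon)\,\|f-f'\|$$
*for all $f,f'\in H$. Moreover, $\int_0^1Pf=\int_0^1f$.*

In particular, $P$ fixes $\Sigma_k$. The last identity is the constraint that the integral normalization of Song et al. imposes in motion deblurring.

The construction has three parts. Section 3.2 proposes $O(k)$ random endpoints near the strong singularities. Section 3.3 thresholds what remains and averages over the proposals. Section 3.4 chooses the threshold. The proof is in Appendix A.2.

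### 3.2 Endpoint proposals

A *cell* is an interval $I=[ih,(i+1)h)$ with $i\in\mathbb Z$ and $h=2^{-j}$, $j\ge0$. Write $I_l=I+lh$. With $R=r+2$, define
$$c_I(f)=h^{-1/2}\sum_{l=0}^r(-1)^l\binom rl\int_{I_l}f,\qquad \bar c_I(f)=\max_{|l|\le R}|c_{I_l}(f)|.$$
The coefficient $c_I(f)$ vanishes if $f$ is a polynomial on $I_0\cup\dots\cup I_r$.

Let $[t]_a^b$ denote $t$ clipped to $[a,b]$, and let $B=2^{r+2}$. For a level $\Lambda>0$, set
$$\theta_I=\frac\pi2\left[\min\left(\frac{|c_I(f)|}{\Lambda}-1,\ B+1-\frac{\bar c_I(f)}{\Lambda}\right)\right]_0^1 .$$
We distinguish two kinds of cells:

- $I$ is *eligible* if $\theta_I>0$, that is, $|c_I|>\Lambda$ and $\bar c_I<(B+1)\Lambda$.
- $I$ is *forced* if $\theta_I=\pi/2$, that is, $|c_I|\ge2\Lambda$ and $\bar c_I\le B\Lambda$.

The random set $S$ contains the midpoint of each cell $I\subseteq[0,1)$ independently with probability $\sin^2\theta_I$. Distinct cells have distinct midpoints. Thus $S_0\subseteq S\subseteq S_1$, where $S_0$ and $S_1$ are the midpoints in $(0,1)$ of the forced and the eligible cells.

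The upper cutoff keeps $S_1$ small. A large jump produces large coefficients at many scales, but $\bar c_I$ is comparable to $\Lambda$ at only a bounded number of them.

### 3.3 Residual thresholding

For finite $S\subset(0,1)$, let $\Pi_S$ be the orthogonal projection onto piecewise polynomials with breakpoints in $S$, and let $T_S=\mathrm{Id}-\Pi_S$.

For each cell $I\subseteq[0,1)$, consider the functions supported on $I$ that are polynomial on each half of $I$ and orthogonal to polynomials. Choose an orthonormal basis of this $r$-dimensional space. These are the *wavelets* $w$. Together with the polynomials on $[0,1]$, they give an orthonormal basis of $H$ (Alpert, 1993). The *nodes* of $w$ are the endpoints and midpoint of its cell.

For $u$ orthogonal to polynomials, define
$$\operatorname{clip}_\lambda u=\sum_w[\langle u,w\rangle]_{-\lambda}^{\lambda}\,w,\qquad \operatorname{soft}_\lambda u=u-\operatorname{clip}_\lambda u.$$
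The predictor is
$$e_S=T_S\operatorname{clip}_\lambda(T_Sf),\qquad Pf=f-\mathbb E\,e_S=\mathbb E\big[\Pi_Sf+T_S\operatorname{soft}_\lambda(T_Sf)\big].\tag{1}$$
The expectation is a finite average, so $P$ is deterministic.

### 3.4 Threshold normalization

Let $N$ be a small constant multiple of $n$, and let $M=\kappa N/k$ for a small constant $\kappa\in(0,1)$. If $\sigma_k(f)=0$, set $Pf=f$. Otherwise put
$$\Lambda=M\lambda,\qquad \lambda_0=\frac{\sigma_k(f)}{M\sqrt k},\qquad \rho(t)=t^2-(|t|-1)_+^2,$$
and choose $\lambda$ to solve
$$\Phi(f,\lambda):=\mathbb E\sum_w\rho\!\left(\frac{\langle T_Sf,w\rangle}{\lambda}\right)+\frac{N\lambda_0}{\lambda}=N.\tag{2}$$
The law of $S$ depends on $\lambda$ through $\Lambda$. We prove that the solution is nevertheless unique.

Equation (2) limits the number of wavelets that survive thresholding. It also makes any movement of $\lambda$ produce a contraction in (1). This contraction absorbs almost all of the expansion caused by the changing proposals.

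## 4 Evaluation

Our evaluation is mathematical. Sections 4.1 and 4.2 compare Theorem 3.1 with the limits on all predictors, and Section 4.3 applies it to learning.

### 4.1 Task I: continuous prediction

**Task description.** The predictor sees the whole signal and outputs $n$ segments continuously. We compare its squared error with $\sigma_k(f)^2$.

**Theorem 4.1.** *Let $n\ge1$ and $\eta>0$.*

*(a) There is a map $Q:H\to\Sigma_n$, whose $n$ positive segment lengths and polynomial coefficients depend continuously on $f$, such that*
$$\|f-Qf\|^2\le\frac{n}{n-k+1}\,\sigma_k(f)^2+\eta\qquad\text{for all }f\in H,\ 1\le k\le n.$$

*(b) Let $1\le k\le n$. If $Q:H\to\Sigma_n$ is continuous and $\|f-Qf\|^2\le\alpha\,\sigma_k(f)^2+\eta$ for all $f$, then $\alpha\ge n/(n-k+1)$.*

**Results and discussion.** The theorem gives a rule for choosing $n$. A continuous predictor can stay within a factor $1+\tau$ of the best $k$-segment squared error, up to an arbitrarily small additive term, exactly when
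$$n\ge(k-1)(1+1/\tau).$$
For the value $n=3$ used by Song et al., the optimal factors against one, two and three segments are $1$, $3/2$ and $3$. The proof is in Appendix A.3.

### 4.2 Task II: stable reproduction

**Task description.** The predictor must return every $k$-segment signal unchanged. We measure its Lipschitz constant.

**Theorem 4.2.** *Let $2\le k\le n$. If $Q:H\to\Sigma_n$ is $L$-Lipschitz and fixes every element of $\Sigma_k$, then*
$$L^2\ge\frac{n}{n-k+1}\qquad\text{and}\qquad n\ge2k-1.$$

**Results and discussion.** For $k\ge2$ we have $\sqrt{n/(n-k+1)}\ge1+k/(4n)$. Theorems 4.1(b) and 4.2 therefore show that each occurrence of $\varepsilon$ in Theorem 3.1 is optimal up to a factor $O(\log(n/k))$. The proof is in Appendix A.4.

### 4.3 Task III: interpolating training labels

**Task description.** Inputs are labeled by $k$-segment signals. We want to extend the labels to all inputs, keeping both the number of segments and the Lipschitz constant small.

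**Corollary 4.3.** *With $n$ and $\varepsilon$ as in Theorem 3.1, every $L$-Lipschitz map from a subset of a Hilbert space into $\Sigma_k$ extends to a $(1+\varepsilon)L$-Lipschitz map from the whole space into $\Sigma_n$.*

*Proof.* By Kirszbraun's theorem (1934), the map has an $L$-Lipschitz extension with values in $H$. Compose this extension with $P$. ∎

**Results and discussion.** A PPLN node can approximate such a predictor. Let $r=2$, and let $x\mapsto p_x\in\Sigma_n$ be continuous on a compact subset of $\mathbb R^d$. Theorem 4.1(a) with $k=n$ gives continuous slopes, intercepts and positive lengths that represent $p_x$ to any prescribed uniform accuracy. A ReLU backbone can uniformly approximate the slopes, the intercepts and the logarithms of the lengths (Leshno et al., 1993). The softmax then returns the lengths. A fixed output gain accommodates the $\tanh$ bound on the slopes.

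## 5 Conclusion and Future Work

A constant-factor increase in the number of segments makes free-knot approximation almost as stable as an orthogonal projection, with almost no loss of accuracy. Some increase is unavoidable, and for continuous predictors its size is known exactly. Two questions remain open: whether the logarithm in Theorem 3.1 is necessary, and whether $2k-1$ segments suffice for a finite Lipschitz constant when $r=2$.

## References

- Acharya, J., Diakonikolas, I., Li, J., and Schmidt, L. Fast algorithms for segmented regression. *ICML*, 2016.
- Al'brecht, P. V. Orders of moduli of continuity of operators of almost best approximation. *Sb. Math.* 83, 1995.
- Alpert, B. A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24, 1993.
- Bellman, R. On the approximation of curves by line segments using dynamic programming. *Commun. ACM* 4, 1961.
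- Cohen, A., DeVore, R., Petrova, G., and Wojtaszczyk, P. Optimal stable nonlinear approximation. *Found. Comput. Math.* 22, 2022.
- DeVore, R. Nonlinear approximation. *Acta Numerica* 7, 1998.
- DeVore, R., Howard, R., and Micchelli, C. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.
- Donoho, D. and Johnstone, I. Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81, 1994.
- Dragotti, P. L. and Vetterli, M. Wavelet footprints: theory, algorithms, and applications. *IEEE Trans. Signal Process.* 51, 2003.
- Evans, L. C. and Gariepy, R. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
- Huber, P. Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 1964.
- Kainen, P., Kůrková, V., and Vogt, A. Approximation by neural networks is not continuous. *Neurocomputing* 29, 1999.
- Kirszbraun, M. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22, 1934.
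- Lee, J. R. and Naor, A. Extending Lipschitz functions via random metric partitions. *Invent. Math.* 160, 2005.
- Leshno, M., Lin, V., Pinkus, A., and Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.
- Livshits, E. D. Stability of the operator of $\varepsilon$-projection to the set of splines in $C[0,1]$. *Izv. Math.* 67, 2003.
- Livshits, E. D. On almost-best approximation by piecewise polynomial functions in the space $C[0,1]$. *Math. Notes* 78, 2005a.
- Livshits, E. D. Continuous selections of operators of almost best approximation by splines in the space $L_p[0,1]$. *Russ. J. Math. Phys.* 12, 2005b.
- Mallat, S. and Hwang, W. L. Singularity detection and processing with wavelets. *IEEE Trans. Inf. Theory* 38, 1992.
- Song, C., Liang, Z., Sun, B., and Huang, Q. PPLNs: Parametric piecewise linear networks for event-based temporal modeling and beyond. *NeurIPS*, 2024. arXiv:2409.19772.
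- Tibshirani, R. J. Adaptive piecewise polynomial estimation via trend filtering. *Ann. Statist.* 42, 2014.

## A Appendix / supplemental material

### A.1 Limitations

Our stability bounds concern the output function in $L^2$, not the vector of endpoints. We do not bound the cost of evaluating (1), the size of a network that approximates it, or the time needed to train one. The lower bounds are worst-case statements about outputs in $\Sigma_n$. They apply to an unsmoothed PPLN node on top of any continuous time-independent backbone. They do not cover stacks in which the coefficients themselves depend on the timestamp.

### A.2 Proof of Theorem 3.1

We first prove five propositions. A *piece* is a polynomial times the indicator of an interval $J\subseteq[0,1]$. Let $A_J$ be the orthogonal projection onto the pieces on $J$. If a new point $x$ splits a segment $J$ of $S$ into $J'$ and $J''$, then
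$$\Pi_{S\cup\{x\}}-\Pi_S=A_{J'}+A_{J''}-A_J.\tag{3}$$
Functions in the range of this projection are supported on $J$ and orthogonal to polynomials.

**Proposition A.1.** *Let $\phi$ be a piece on $J$, and let $w$ be a wavelet on $I$. Then $\langle\phi,w\rangle=0$ unless an endpoint of $J$ is interior to $I$, and*
$$|\langle\phi,w\rangle|\le C\|\phi\|\min(|I|/|J|,\ |J|/|I|)^{1/2}.\tag{4}$$
*Consequently:*

1. *$\sum_w|\langle\phi,w\rangle|\le C\|\phi\|$.*
2. *If $M\ge2$ and $\|\phi\|=O(M\lambda)$, then $\sum_w\min(\lambda,|\langle\phi,w\rangle|)\le C\lambda\log M$.*
3. *$\|A_J\operatorname{clip}_\lambda u\|\le C\lambda$ for all $u$ and $J$.*

*Proof.* If no endpoint of $J$ is interior to $I$, then $\phi$ is a polynomial on $I$ and is orthogonal to $w$. Inequality (4) follows from $\|\phi\|_\infty\le C|J|^{-1/2}\|\phi\|$ and $\|w\|_\infty\le C|I|^{-1/2}$. At each scale at most $2r$ wavelets contribute, so summing over scales gives items 1 and 2. Item 3 follows from item 1 by testing against pieces of unit norm. ∎

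**Proposition A.2.** *For every $f\in H$, $\sum_I\bar c_I(f)^2\le C\|f\|^2$.*

*Proof.* It suffices to bound $\sum_Ic_I(f)^2$. Write $c_I(f)=\langle f,\psi_I\rangle$, where $\psi_I$ is a step function of mean zero with $r+2$ jumps. For $|I'|\le|I|$, the product $\langle\psi_I,\psi_{I'}\rangle$ vanishes unless the support of $\psi_{I'}$ contains a jump of $\psi_I$. In that case it is $O((|I'|/|I|)^{1/2})$. Each cell therefore interacts with $O(1)$ cells of each finer or coarser size, and the Gram matrix has bounded absolute row sums. Schur's test gives the claim. ∎

For a finite set $X\subset\mathbb R$ and $K\ge2$, call a cell $I$ of size $h$ *$K$-crowded* if there are $x,y\in X$ with $\operatorname{dist}(x,I)\le rh$ and $h/K\le|x-y|\le Kh$.

**Proposition A.3.** *At most $C|X|\log K$ cells are $K$-crowded.*

*Proof.* Given such a cell, walk from $x$ toward $y$ through the consecutive gaps of $X$. Stop as soon as the total length reaches $h/K$. Every traversed gap has length $\gamma\le Kh$ and starts within $(r+1)h$ of $I$. Charge it $\min(1,K\gamma/h)$. The charges made by $I$ total at least one.

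A gap of length $\gamma$ is charged only by cells of size $h\ge\gamma/K$, and by $O(1)$ cells of each size. Its total charge is thus at most $C\sum_{h\ge\gamma/K}\min(1,K\gamma/h)\le C\log K$, where $h$ runs over dyadic sizes. ∎

**Proposition A.4.** *For all $f$ and $\Lambda>0$, $|S_1|\le C\big(k+\sigma_k(f)^2/\Lambda^2\big)$.*

*Proof.* Let $g\in\Sigma_k$ be a best approximation, and let $X$ consist of its breakpoints together with $0$ and $1$. By Proposition A.2 applied to $f-g$, all but $C\sigma_k(f)^2/\Lambda^2$ eligible cells satisfy
$$|c_I(g)|\ge\Lambda/2,\qquad \bar c_I(g)\le(B+2)\Lambda.\tag{5}$$
By Proposition A.3, we may also discard the $O(k)$ cells that are $3R$-crowded.

Let $I$ be a remaining cell, of size $h$. Since $c_I(g)\ne0$, some $x\in X$ lies in $I_0\cup\dots\cup I_r$. Let $Z$ be the set of points of $X$ at distance less than $h/(3R)$ from $x$. All other points of $X$ are more than $3Rh$ from $x$.

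In particular, the diameter of $Z$ is smaller than its distance to $X\setminus Z$. Any two sets with this property are nested or disjoint. Otherwise, points $z\in Z\cap Z'$, $a\in Z\setminus Z'$ and $b\in Z'\setminus Z$ would satisfy both $|z-a|<|z-b|$ and the reverse inequality. Hence at most $2|X|$ sets $Z$ occur. It remains to show that each arises from $O(1)$ cells.

Fix $Z$, and let $a=\min Z$ and $b=\max Z$. On the window $I_{-R}\cup\dots\cup I_{R+r}$,
$$g(t)=q(t)+\mathbf 1_{t\ge a}\sum_{l<r}\alpha_l(t-a)^l+\varphi(t).$$
Here $q$ is a polynomial, $\varphi$ is supported on $[a,b]$, and $q,\alpha_l,\varphi$ depend only on $Z$.

Let $\mu=\sum_l|\int_{I_l}\varphi|$. Since $b-a<h$, the interval $(a,b)$ contains at most one point of $h\mathbb Z$. The grids are nested, so this is the same point for all such $h$ for which it exists. Thus $\mu$ takes at most two values as $I$ varies. We claim that
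$$\bar c_I(g)\asymp\sum_{l<r}|\alpha_l|h^{l+1/2}+\mu h^{-1/2}.\tag{6}$$

The upper bound is immediate. For the lower bound, note that $Z\subset I_{-1}\cup\dots\cup I_{r+1}$. The integrals of $g-q$ therefore vanish on the $r$ leftmost cells of the window. Their $r$-th differences are at most $h^{1/2}\bar c_I(g)$, so all cell integrals of $g-q$ in the window are $O(h^{1/2}\bar c_I(g))$. A polynomial is determined by its integrals over $r$ consecutive cells. Hence the $r$ rightmost cells bound the terms involving $\alpha_l$, and the remaining cells then bound $\mu$.

By (5) and (6), the largest term in (6) is comparable to $\Lambda$. Each possible term is a fixed multiple of a nonzero power of $h$. This leaves $O(1)$ dyadic sizes, with $O(1)$ cells near $Z$ of each size. ∎

**Proposition A.5.** *Let $S\supseteq S_0$ be any finite subset of $(0,1)$, and let $x\in(0,1)\setminus S$. Then $(\Pi_{S\cup\{x\}}-\Pi_S)f$ is a sum of three pieces of norm at most $C\Lambda$, with endpoints in $S\cup\{0,x,1\}$.*

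*Proof.* Let $G$ be an open segment of the partition defined by $S_0$. By (3), it suffices to find a polynomial $q$ such that
$$\|A_J(f-q)\|\le C\Lambda\qquad\text{for all intervals }J\subseteq G.\tag{7}$$

*Large coefficients lie near forced cells.* Let $I'$ be the left half of $I$. The identity $(1-z^2)^r(1+z)=(1-z)^r(1+z)^{r+1}$ gives
$$c_I=2^{-1/2}\sum_{l=0}^{r+1}\binom{r+1}{l}c_{I'_l}.$$
Suppose that $|c_I|\ge2\Lambda$ and $I$ is not forced. Then $\bar c_I>B\Lambda$. Applying the identity to the cell that attains $\bar c_I$, we find a cell of half the size whose coefficient has modulus at least $2\Lambda$. Its midpoint is within $2R|I|$ of the midpoint of $I$. By Proposition A.2, this descent must stop. Hence every cell with $|c_I|\ge2\Lambda$ has a forced midpoint within $4R|I|$ of its own midpoint.

*Local polynomials agree.* Call $I$ *deep in $G$* if $\operatorname{dist}(I,\mathbb R\setminus G)\ge7R|I|$. Since $G$ contains no forced midpoint, a deep cell of size $h$ satisfies $|c_{I_l}|<2\Lambda$ for $|l|\le2r$. Let $q_I$ be the polynomial with the same integrals as $f$ on $I_0,\dots,I_{r-1}$. Solving the difference equation gives
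$$\Big|\int_{I_l}(f-q_I)\Big|\le C\Lambda h^{1/2}\qquad(|l|\le2r).$$
If $I^*$ is a neighbor of the same size or the parent of $I$, the cells that define $q_{I^*}$ are unions of these $I_l$. Therefore
$$|q_I-q_{I^*}|\le C\Lambda h^{-1/2}\quad\text{within distance }O(h)\text{ of }I.\tag{8}$$

*Chaining.* Fix a largest deep cell, and let $q$ be its polynomial. There are $O(1)$ deep cells of this largest size. The deep cells of each size $h$ up to the largest form a nonempty contiguous block that reaches within $O(h)$ of both ends of $G$. Starting from a deep cell of smaller size, $O(1)$ steps between deep neighbors thus lead to a cell with a deep parent.

Every deep cell $I$ of size $h$ is therefore joined to the fixed cell by a chain with $O(1)$ cells of each size $h'\ge h$, each within $O(h')$ of $I$. Summing (8) along the chain gives $|q_I-q|\le C\Lambda h^{-1/2}$ on $I$. Hence $|\int_I(f-q)|\le C\Lambda h^{1/2}$.

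An open interval $J\subseteq G$ is the disjoint union of the maximal cells deep in $J$. These cells are deep in $G$, and there are $O(1)$ of each size. It follows that
$$\Big|\int_J(f-q)\Big|\le C\Lambda|J|^{1/2}\qquad\text{for all }J\subseteq G.$$
A polynomial $p$ of unit norm on $J$ satisfies $\sup_J|p|+\int_J|p'|\le C|J|^{-1/2}$. Integration by parts now gives (7). ∎

We turn to the theorem. Write
$$\sigma=\sigma_k(f),\qquad z_w^S=\langle T_Sf,w\rangle,\qquad U(S)=\sum_w\rho(z_w^S/\lambda).$$
We work on the open set of pairs $(f,\lambda)$ with $\sigma>0$ and $\lambda>\lambda_0/2$, which contains every solution of (2). There $\Lambda>\sigma/(2\sqrt k)$, so Proposition A.4 gives
$$|S_1|\le Ck.\tag{9}$$
The constant $\kappa$ is fixed in Step 3, and until then no constant depends on it. Taking $n/k$ large ensures that $M\ge2$ and $N\ge k/\kappa^2$. The latter gives $\lambda_0\le\sigma/\sqrt N$.

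Near any pair $(f,\lambda)$, only finitely many cells are ever eligible. For each of the finitely many possible sets $S$, only finitely many wavelets ever satisfy $|z_w^S|>\lambda$. Thus (1) and $\Phi$ are locally Lipschitz in $(f,\lambda)$, and they can be differentiated term by term almost everywhere along Lipschitz paths.

**Step 1: the error at a given threshold.** Let $X\subset(0,1)$ be the breakpoints of a best $k$-segment fit. Write $T_Sf=a+b$ with $a=T_{S\cup X}f$, so that $\|a\|\le\sigma$. Inserting the points of $X$ one at a time and using Proposition A.5, we see that $b$ is a sum of at most $3k$ pieces of norm at most $CM\lambda$.

For real $s$ and $t$,
$$\rho(s+t)\le s^2+2|t|,\qquad \min(\lambda,|s+t|)^2\le s^2+2\lambda\min(\lambda,|t|).$$
Apply these inequalities to the wavelet coefficients of $a$ and $b$. Proposition A.1 and the subadditivity of $\min(\lambda,|\cdot|)$ yield
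$$U(S)\le\frac{\sigma^2}{\lambda^2}+CkM,\qquad \|e_S\|^2\le\sigma^2+Ck\lambda^2\log M.\tag{10}$$

**Step 2: changing the proposal probabilities.** Consider a Lipschitz path $(f_t,\lambda_t)$, and denote derivatives by dots. An eligible cell has $|c_I|\le\bar c_I<(B+1)\Lambda$, so
$$|\dot\theta_I|\le C\big(\bar c_I(\dot f)+|\dot\Lambda|\big)/\Lambda.$$
Index the eligible cells by their midpoints $x\in S_1$. Proposition A.2 and (9) give
$$\omega:=\Big(\sum_{x\in S_1}\dot\theta_x^2\Big)^{1/2}\le\frac C\lambda\Big(\frac{\|\dot f\|}{M}+\sqrt k\,|\dot\lambda|\Big).\tag{11}$$

For a function $F(S)$, let $\mathcal DF$ be the part of $\frac{d}{dt}\mathbb EF$ that comes from the changing probabilities. By independence,
$$\mathcal DF=\sum_{x\in S_1\setminus S_0}\dot\theta_x\sin(2\theta_x)\,\mathbb E\big[F(S\cup\{x\})-F(S\setminus\{x\})\big].$$
We have $\sin^2(2\theta_x)\le4\Pr(x\in S)$, and the bracket is independent of the event $x\in S$. For real $F$, Cauchy–Schwarz therefore gives
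$$|\mathcal DF|\le2\omega\Big(\mathbb E\sum_{x\in S\setminus S_0}\big(F(S)-F(S\setminus\{x\})\big)^2\Big)^{1/2}.\tag{12}$$

Fix $S$. For $x\in S\setminus S_0$, let $\Delta_x=\Pi_S-\Pi_{S\setminus\{x\}}$. Let $J_x$ be the open segment of $S\setminus\{x\}$ that contains $x$. Each point lies in at most two of the intervals $J_x$.

The function $\rho$ is 2-Lipschitz, so Propositions A.1 and A.5 give $|U(S)-U(S\setminus\{x\})|\le CM$. By (9), (11) and (12),
$$\lambda\,|\mathcal DU|\le C\big(\sqrt k\,\|\dot f\|+kM|\dot\lambda|\big).\tag{13}$$

For the residual, write
$$e_{S\setminus\{x\}}-e_S=u_x+T_Sv_x,$$
where
$$u_x=\Delta_x\operatorname{clip}_\lambda(T_Sf+\Delta_xf),\qquad v_x=\operatorname{clip}_\lambda(T_Sf+\Delta_xf)-\operatorname{clip}_\lambda(T_Sf).$$
By (3) and item 3 of Proposition A.1, $u_x$ is supported on $J_x$ and has norm at most $C\lambda$. Also,
$$|\langle v_x,w\rangle|\le\min(2\lambda,|\langle\Delta_xf,w\rangle|).$$
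Item 2 and Proposition A.5 then give $\|v_x\|^2\le C\lambda^2\log M$. The coefficient $\langle\Delta_xf,w\rangle$ vanishes unless $J_x$ contains a node of $w$. Each wavelet therefore occurs in at most six of the $v_x$.

By these two overlap bounds, every unit vector $y\in H$ satisfies
$$\sum_x\langle y,u_x\rangle^2\le C\lambda^2,\qquad \sum_x\langle T_Sy,v_x\rangle^2\le C\lambda^2\log M.$$
Apply (12) to $F(S)=\langle y,e_S\rangle$ and take the supremum over $y$. This gives
$$\|\mathcal De\|\le C\sqrt{\log M}\,\Big(\frac{\|\dot f\|}{M}+\sqrt k\,|\dot\lambda|\Big).\tag{14}$$

**Step 3: the threshold and the accuracy bound.** Since $kM=\kappa N$, we can fix $\kappa$ so small that the quantities $CkM$ in (10) and (13) are at most $N/8$. Put
$$\zeta_w^S=[z_w^S/\lambda]_{-1}^1,\qquad Y=\mathbb E\sum_w\zeta_w^S\dot z_w^S,\qquad D=\mathbb E\sum_w\zeta_w^S\frac{z_w^S}{\lambda}+\frac{N\lambda_0}{2\lambda}.$$
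Termwise comparison shows that
$$D\ge\Phi/2,\qquad D\ge\mathbb E\sum_w(\zeta_w^S)^2.\tag{15}$$
We have $\rho'(z_w^S/\lambda)=2\zeta_w^S$. Since $\sigma_k$ is 1-Lipschitz, $N|\dot\lambda_0|\le\sqrt k\,\|\dot f\|/\kappa$. Differentiating $\Phi$ and using (13), we obtain
$$\lambda\dot\Phi=2Y-2D\dot\lambda+\xi,\qquad |\xi|\le C\sqrt k\,\|\dot f\|+\frac N8|\dot\lambda|.\tag{16}$$

For fixed $f$, (15) and (16) imply that, almost everywhere,
$$\partial_\lambda\big[\lambda(\Phi-N)\big]\le\Phi-N-2D+\frac N8\le-\frac{7N}{8}.\tag{17}$$
Clearly $\Phi(f,\lambda_0)\ge N$. For $\lambda>2\sigma/\sqrt N$, (10) gives $\Phi\le N/4+N/8+N/2<N$. Equation (2) therefore has a unique solution $\lambda(f)$, and $\lambda(f)\le2\sigma/\sqrt N$. By (17) and the local Lipschitz property of $\Phi$, the function $\lambda(f)$ is locally Lipschitz on $H\setminus\Sigma_k$.

The second bound in (10) now gives
$$\|f-Pf\|^2\le\Big(1+C\frac{k\log M}{N}\Big)\sigma_k(f)^2.\tag{18}$$
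In particular, $P$ is also continuous at the points of $\Sigma_k$. Each $e_S$ is orthogonal to constants, so $\int Pf=\int f$.

**Step 4: the number of segments.** Call $w$ *active* if $|z_w^S|>\lambda$ for some $S$ with $S_0\subseteq S\subseteq S_1$. By (1), every breakpoint of $Pf$ lies in $S_1$ or is a node of an active wavelet.

Fix $w$ and $S$. Pass from $S_0$ to $S$ by inserting one point at a time. Begin with the nearest points of $S$ on each side of each node of $w$, counting a point at the node as lying on both sides. After these at most six insertions, no interval that is split later has a node of $w$ in its interior. All later increments are therefore orthogonal to $w$.

By Proposition A.5, $z_w^{S_0}-z_w^S$ is thus a sum of at most 18 terms $\langle\phi,w\rangle$. Each $\phi$ is a piece of norm at most $CM\lambda$, with endpoints in $S_1\cup\{0,1\}$. If the cell of $w$ is not $K$-crowded for this set, Proposition A.1 bounds each term by $CM\lambda/\sqrt K$. Taking $K$ to be a large constant times $M^2$, we get $|z_w^S-z_w^{S_0}|\le\lambda/4$ for all $S$.

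An active wavelet on an uncrowded cell therefore has $|z_w^S|>\lambda/2$ for every $S$. It contributes at least $1/4$ to the left side of (2), so there are at most $4N$ such wavelets. By (9) and Proposition A.3, at most $Ck\log M$ wavelets lie on crowded cells.

Since $k\log M\le N$, the function $Pf$ has at most $C_1N$ segments for a constant $C_1\ge1$. We set $N=n/C_1$.

**Step 5: the Lipschitz bound.** Let $f_t$ move at unit speed along a line segment in $H\setminus\Sigma_k$, and let $\lambda_t=\lambda(f_t)$. Differentiating (1) gives, almost everywhere,
$$\frac{d}{dt}Pf_t=\mathbb E\,V_S-\mathcal De,\qquad V_S=\Pi_S\dot f+T_S\sum_{w:\,|z_w^S|>\lambda}\big(\dot z_w^S-\zeta_w^S\dot\lambda\big)w.$$
Here we used that a Lipschitz function has derivative zero almost everywhere on its zero set.

The two terms of $V_S$ are orthogonal, and $\|\Pi_S\dot f\|^2+\sum_w(\dot z_w^S)^2=1$. Dropping $T_S$, extending the sum to all $w$, and using (15), we find
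$$\mathbb E\|V_S\|^2\le1-2Y\dot\lambda+D\dot\lambda^2.$$
Along the path $\Phi=N$, so (16) gives $2Y=2D\dot\lambda-\xi$, and (15) gives $D\ge N/2$. Hence
$$\mathbb E\|V_S\|^2\le1-D\dot\lambda^2+\xi\dot\lambda\le1-\frac{3N}{8}\dot\lambda^2+C\sqrt k\,|\dot\lambda|.$$
Combining this with $\sqrt{1+s}\le1+s/2$ and (14), and then maximizing over $\dot\lambda$, we obtain
$$\Big\|\frac{d}{dt}Pf_t\Big\|\le1-\frac{3N}{16}\dot\lambda^2+C\sqrt{k\log M}\,|\dot\lambda|+C\frac{\sqrt{\log M}}{M}\le1+C\frac{k\log M}{N}.$$

Integration proves the Lipschitz bound on line segments that avoid $\Sigma_k$. If a line segment meets the closed set $\Sigma_k$, split it at the first and last points of intersection. The bound holds on the two outer parts by continuity, and $P$ fixes both ends of the middle part. The triangle inequality gives the bound on all of $H$.

Finally, $k\log M/N\le C\frac kn\log\frac nk$. Together with (18), this proves the theorem. ∎

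### A.3 Proof of Theorem 4.1

**Part (a).** We use the classical device of equalizing the errors of the segments. For an interval $J$, put
$$E(J)=\|f\mathbf 1_J-A_Jf\|^2+\frac\eta n|J|.$$
This quantity is jointly continuous in $f$ and the endpoints. It is strictly increasing under inclusion and vanishes only when $|J|=0$. Call a partition into $n$ intervals *balanced* if they all have the same value of $E$.

A balanced partition exists. Among the partitions that maximize $\min_iE(J_i)$, choose one with the fewest intervals attaining the minimum. If it were unbalanced, we could slightly enlarge a minimal interval at the expense of a nonminimal neighbor, contradicting this choice.

The balanced partition is unique. Given two different partitions, take a maximal run of indices on which their endpoints differ with the same strict sign. At one end of the run we find $J_i\subsetneq J_i'$, and at the other $J_j'\subsetneq J_j$. If both partitions were balanced, each common value would be smaller than the other.

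Compactness and uniqueness show that the balanced endpoints depend continuously on $f$. All lengths are positive, so the coefficients of $Qf=\sum_iA_{J_i}f$ are continuous too.

At least $n-k+1$ of the intervals have no breakpoint of a best $k$-segment fit in their interior. The common value $E$ therefore satisfies $(n-k+1)E\le\sigma_k(f)^2+\eta/n$. Since $\|f-Qf\|^2\le nE$, part (a) follows.

**Part (b).** Fix $n$ and let $\delta\to0$. For $1\le i\le n$, put
$$\ell_i=\delta^{3i},\qquad u_i=\ell_i^{-1/2}\mathbf 1_{[0,\ell_i]},\qquad Z_i=(\delta\ell_i,\ \ell_i/\delta).$$
The intervals $Z_i$ are disjoint. For $a\in\mathbb R^n$, let $f_a=\sum_ia_iu_i$. Since $\langle u_i,u_j\rangle\le\delta^{3/2}$ for $i\ne j$, we have $\|f_a\|^2=(1+o(1))|a|^2$, uniformly in $a$.

If $p\in H$ is a polynomial on $Z_i$, then $\sup_{Z_i}|p|\le C|Z_i|^{-1/2}\|p\|$. Splitting the integral at $\delta\ell_i$ gives
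$$|\langle p,u_i\rangle|\le C\sqrt\delta\,\|p\|.\tag{19}$$

On the simplex $\Omega=\{a\ge0:\sum_ia_i=1/\delta\}$, let $d_i(a)$ be the $L^2(Z_i)$ distance from $Qf_a$ to the polynomials. These functions are continuous. Since $Qf_a$ has at most $n-1$ breakpoints, $\min_id_i(a)=0$ for every $a$.

By Brouwer's theorem, the map $a\mapsto\operatorname{proj}_\Omega(a-d(a))$ has a fixed point $a$. This point minimizes $\langle d(a),\cdot\rangle$ over $\Omega$, so $d_i(a)=0$ whenever $a_i>0$.

Let $p=Qf_a$. For every vector $v$ supported in the support of $a$, (19) gives $|\langle p,f_v\rangle|\le C\sqrt{n\delta}\,|v|\,\|p\|$. Consequently,
$$\|f_v-Qf_a\|^2\ge\|f_v\|^2-C^2n\delta|v|^2=(1-o(1))|v|^2.\tag{20}$$

Let $b$ retain the $k-1$ largest entries of $a$ and set the others to zero. Then $f_b\in\Sigma_k$, and
$$|a-b|^2\le\frac{n-k+1}{n}|a|^2.\tag{21}$$
Taking $v=a$ in (20), we get
$$(1-o(1))|a|^2\le\alpha\,(1+o(1))\frac{n-k+1}{n}|a|^2+\eta.$$
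Since $|a|\to\infty$ as $\delta\to0$, part (b) follows. ∎

### A.4 Proof of Theorem 4.2

**The Lipschitz constant.** Take $a$ and $b$ from Appendix A.3, and let $v=(|a|^2/|b|^2)\,b$. Then $f_v\in\Sigma_k$, so $Qf_v=f_v$. By (21),
$$|a-v|^2=|v|^2\Big(1-\frac{|b|^2}{|a|^2}\Big)\le\frac{n-k+1}{n}|v|^2.$$
Inequality (20) now gives
$$(1-o(1))|v|^2\le\|Qf_v-Qf_a\|^2\le(1+o(1))\,L^2\,\frac{n-k+1}{n}|v|^2.$$
Letting $\delta\to0$ proves the first claim.

**The number of segments.** Put $m=k-1$, and suppose that $n-1<2m$. Let $W_i=(\frac{i-1}m,\frac im)$, and let $\Omega\subset\mathbb R^m$ be the product of the closed middle thirds of these intervals.

For $x\in\Omega$, let $g_x=\sum_i\mathbf 1_{[x_i,1]}\in\Sigma_k$. Obtain $f_x$ by replacing each step with a linear ramp on $[x_i,x_i+\delta]$. For fixed $\delta$, the map $x\mapsto p_x:=Qf_x$ is Lipschitz into $H$. Moreover,
$$\|p_x-g_x\|\le L\|f_x-g_x\|\le L\sqrt{m\delta}.\tag{22}$$
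Let $F_i$ be the set of $x\in\Omega$ for which $p_x$ has at most one breakpoint in $W_i$. These sets are closed. They cover $\Omega$, because $p_x$ has fewer than $2m$ breakpoints.

On an interval of radius $s$, a centered unit step has distance at least $\sqrt s/C$ from the polynomials. By (22), for small $\delta$ and $x\in F_i$, the function $p_x$ therefore has exactly one breakpoint $y_i(x)$ in $W_i$. Also, $y_i(x)-x_i\to0$ uniformly as $\delta\to0$. By (22) and equivalence of norms on polynomials, the two polynomials on either side of $y_i(x)$ tend uniformly on $W_i$ to $i-1$ and $i$.

Fix $\delta$ so small that these polynomials are within $1/4$ of their limits and $|y_i(x)-x_i|\le1/(12m)$. For $x,x'\in F_i$, we then have $|p_x-p_{x'}|\ge1/2$ between $y_i(x)$ and $y_i(x')$. Hence, for some finite $L'$,
$$|y_i(x)-y_i(x')|\le4\|p_x-p_{x'}\|^2\le L'|x-x'|^2.\tag{23}$$

Extend the Lipschitz function $y_i(x)-x_i$ from $F_i$ to a Lipschitz function on $\mathbb R^m$, and clip it to $[-\frac1{12m},\frac1{12m}]$. If $F_i$ is empty, use zero. This defines a Lipschitz map $y:\mathbb R^m\to\mathbb R^m$.

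By (23), $\nabla y_i=0$ at every density point of $F_i$ where $y_i$ is differentiable. By the theorems of Lebesgue and Rademacher, this covers almost every point of $F_i$. Thus $\det Dy=0$ almost everywhere on $\Omega$. The area formula gives $\operatorname{vol}y(\Omega)\le\int_\Omega|\det Dy|=0$ (Evans & Gariepy, 1992).

On the other hand, let $z$ lie in the concentric cube with half the side length of $\Omega$. The map $x\mapsto z-(y(x)-x)$ sends $\Omega$ into itself. By Brouwer's theorem it has a fixed point, at which $y(x)=z$. So $y(\Omega)$ contains a cube of positive volume, a contradiction. Therefore $n\ge2m+1=2k-1$. ∎
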